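# The Dependence Left Undetected by Higher Order Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $\mathcal D$ be Hoeffding's standardized $L^2$ distance to independence. Blacher proved that $\mathcal D=O(k^{-1/2})$ when the Legendre, or Spearman, correlation coefficients of all orders $i,j\le k$ vanish. We prove that the supremum of $\mathcal D$ under this condition is equivalent to $\pi/(\sqrt3\,k)$. For Gaussian marginals and Hermite coefficients, it is equivalent to $(\pi/(2\sqrt3\,k))^{1/2}$. Both results follow from an exact asymptotic formula for the $L^p$ distance, $1\le p<\infty$, valid for Gaussian marginals and for a class of densities on compact intervals. With continuous marginals, no choice of orthogonal functions gives an order smaller than $1/k$.

**Résumé :** Si les coefficients de Spearman d'ordres $i,j\le k$ sont nuls, la borne supérieure de l'indice de Hoeffding est équivalente à $\pi/(\sqrt3\,k)$. Nous obtenons aussi les équivalents exacts pour les systèmes d'Hermite, de Haar et des cosinus.

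**Key Words:** Correlation coefficients, orthogonal polynomials, copulas, Hoeffding index, spectral gap, Hilbertian test.

## 1 Introduction

The correlation coefficients associated with two orthonormal bases characterize independence [2], but only finitely many of them can be examined. In this paper we determine how much dependence can remain when the first ones vanish.

**Notations 1.1** *Let $X,Y$ be real random variables with continuous distribution functions $F_X,F_Y$ and laws $\mu,\mu'$. Let $C$ be their copula, the distribution function of $(U,V)=(F_X(X),F_Y(Y))$. We set*
$$\Delta(u,v)=C(u,v)-uv,\qquad \mathcal D=\sqrt{90}\,\|\Delta\|_{L^2([0,1]^2)}.$$
*Let $\{P_i\}$, $\{Q_j\}$ be orthonormal in $L^2(\mu)$, $L^2(\mu')$, with $P_0=Q_0=1$, and let $\rho_{i,j}=\mathbb E\{P_i(X)Q_j(Y)\}$. We denote by $\mathcal C_{h,k}$ the set of copulas for which $\rho_{i,j}=0$ whenever $1\le i\le h$ and $1\le j\le k$. Finally,*
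$$d_p(h,k)=\sup_{C\in\mathcal C_{h,k}}\|\Delta\|_p,\qquad \mathcal D_{h,k}=\sqrt{90}\,d_2(h,k).$$

For uniform marginals and Legendre polynomials, Blacher obtained
$$\mathcal D_{k,k}\le1.372\sqrt{\log\frac{2k+1}{2k-3}},\tag{1.1}$$
a bound of order $k^{-1/2}$ (cf. [2], sections 8.1 and 8.3, and [3]). The square is missing from the printed definition of $\mathcal D$ in [2]. We use the standard index of [12], to which that report refers.

We shall find the exact order and constant under the following hypotheses. Primes always denote objects attached to $Y$, and dots denote derivatives.

**Hypotheses 1.1** *The families $\{P_i\}$ and $\{Q_j\}$ are the orthonormal polynomials. Up to an increasing affine map, $X$ is of one of two types.*

- *(B) $X=-\cos\Theta$, where $\Theta$ has a continuous density $w$ on $[0,\pi]$, and $w(\theta)\ge c\sin^{2r}\theta$ for some $c>0$ and $r\in\mathbb N$. We set $I=(0,\pi)$ and $N=h$.*
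- *(G) $X=\Theta$ has the standard normal density $w$. We set $I=\mathbb R$ and $N=\sqrt{2h}$.*

*We denote by $W$ the distribution function of $\Theta$, and we set $\ell=w\circ W^{-1}$ on $(0,1)$. The variable $Y$ is also of one of these types, and $w',W',\ell',N'$ are defined likewise, with $k$ in place of $h$.*

Type (B) contains every continuous positive density on a compact interval, and the Beta laws with both parameters at least $1/2$.

**Theorem 1.1** *Suppose that hypotheses 1.1 hold, and let $1\le p<\infty$. Then, as $\min(h,k)\to\infty$,*
$$d_p(h,k)\sim\pi\left\|\frac{\ell(u)}{N}\,v(1-v)\,S+\frac{\ell'(v)}{N'}\,u(1-u)\,T\right\|_p,\tag{1.2}$$
*where $(u,v,S,T)$ has the uniform probability law on $[0,1]^2\times[-1,1]^2$. This also holds for $p=\infty$ if $\ell$ and $\ell'$ tend to $0$ at both ends of $(0,1)$. In particular,*
$$\mathcal D_{h,k}^2\sim\frac{\pi^2}{N^2}\int w^3+\frac{\pi^2}{N'^2}\int w'^3 .\tag{1.3}$$

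In section 8 we obtain the following equivalents. The last one has a separate proof.

| System | Marginals | Equivalent of $\mathcal D_{k,k}$ |
|---|---|---|
| Legendre (Spearman) | uniform | $\pi/(\sqrt3\,k)$ |
| Hermite | Gaussian | $\big(\pi/(2\sqrt3\,k)\big)^{1/2}$ |
| Cosine | uniform | $\sqrt2/k$ |
| Haar, $k+1$ equal cells | uniform | $\sqrt{13}/(2k)$ |

The proof magnifies $\Delta$ near a point. In the limit, $\Delta$ becomes a function of $u$ plus a function of $v$. Each has bounded slopes and no low frequencies, and the largest such functions are triangular waves. We then construct copulas which approach these waves in both directions at once, on nearly all of the square, and whose first coefficients are exactly zero.

We know of no earlier improvement of (1.1), and of no matching lower bound. Among recent works, Kossumov, Nešlehová and Omelka [8] prove that the whole array of coefficients determines the copula. McNeil, Nešlehová and Smith [10] find the range of each single coefficient. A univariate analogue, in Wasserstein distance, is studied in [11].

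Several of our tools are classical. Enclosing an indicator between two polynomials goes back to Chebyshev, Markov and Stieltjes (cf. [13], and [4] for Gaussian applications). This method gives the orders of our upper bounds, but not their constants. Section 4 uses an inequality of Hörmander [6], and a comparison of the kind developed by Ligun [9] and Babenko [1].

## 2 Elementary bounds

We first replace (1.1) by a bound of the right order, valid for every $k$.

**Theorem 2.1** *For uniform marginals and Legendre polynomials,*
$$\mathcal D_{k,k}\le\sqrt{\frac{15}{(k+1)(k+2)}}.$$

**Proof** Let $\Lambda_i(u)=\int_0^uP_i$ for $i\ge1$. Define $J:\ell^2\to L^2(0,1)$ by $Jc=\sum c_i\Lambda_i$. By Parseval's identity, $\|J\|_{HS}^2=\int_0^1u(1-u)\,du=1/6$.

Legendre's equation gives $\Lambda_i=-u(1-u)\dot P_i/(i(i+1))$. Hence
$$\int_0^1\frac{\Lambda_i\Lambda_j}{u(1-u)}\,du=\frac{\delta_{i,j}}{i(i+1)}.$$
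Let $E$ be the projection on the first $k$ coordinates. Since $u(1-u)\le1/4$, we get $\|J(1-E)\|^2\le1/(4(k+1)(k+2))$.

The matrix $\rho$ is a contraction, and $\Delta$ is the kernel of $J\rho J^*$ ([2], theorems 2.2 and 2.6). Since $E\rho E=0$, we have $\rho=(1-E)\rho+E\rho(1-E)$. Therefore $\|\Delta\|_2\le2\|J\|_{HS}\|J(1-E)\|$. ■

No other system improves this order.

**Theorem 2.2** *For any continuous marginals and any orthonormal families as in notations 1.1,*
$$\mathcal D_{h,k}\ge\frac{\sqrt{5/8}}{\min(h,k)+1}.$$

**Proof** Suppose $h\le k$. By the Hobby–Rice theorem [5], any $n$ integrable functions on $[0,1]$ are orthogonal to some $\pm1$-valued step function with at most $n$ sign changes. Let $g$ be such a function for $P_i\circ F_X^{-1}$, $0\le i\le h$, and let $G(u)=\int_0^ug$.

The density $1+g(u)\operatorname{sgn}(1/2-v)$ defines a copula in $\mathcal C_{h,k}$, with $\Delta(u,v)=G(u)\min(v,1-v)$.

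The function $G$ vanishes at $0$ and $1$ and has at most $h+2$ linear pieces. An end piece of length $l$ contributes $l^3/3$ to $\int G^2$. An inner piece contributes at least $2(l/2)^3/3$. By convexity, $\int G^2\ge\frac13(2h+2)^{-2}$. Finally, $\int_0^1\min(v,1-v)^2dv=1/12$. ■

## 3 Polynomial approximation

In sections 3 to 7, hypotheses 1.1 hold. Let $\mathbb P_h$ be the space of polynomials in $X$ of degree at most $h$, and let $\mathbb Q_k$ be the corresponding space for $Y$. We regard their elements as functions of $\theta$ or of $u$, as convenient. Thus $C\in\mathcal C_{h,k}$ means that $\mathbb P_h$ and $\mathbb Q_k$ are uncorrelated.

**Notations 3.1** *For a bounded function $g$, we set*
$$e_h(g)=\inf\{\mathbb E\,m:\ P,m\in\mathbb P_h,\ |g-P|\le m\},\qquad\lambda(u)=2e_h(\mathbb 1_{U\le u}).$$
*We define $e'_k$ and $\lambda'$ likewise. Let $\mathcal F$ be the set of real even Schwartz functions $f$ whose transform $\hat f(\xi)=\int f(z)e^{-i\xi z}dz$ has compact support in $(-1,1)$. For $f\in\mathcal F$, we set*
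$$g_{f,\theta_0}(\theta)=\int f(z)\,\mathbb 1_{\theta\le\theta_0+z/N}\,dz .$$

**Proposition 3.1** *Let $C\in\mathcal C_{h,k}$. For bounded $g,g'$,*
$$|\operatorname{Cov}(g(U),g'(V))|\le2\big[\|g'\|_\infty e_h(g)+\|g\|_\infty e'_k(g')+e_h(g)e'_k(g')\big].\tag{3.1}$$
*For $J=(u_1,u_2]$ and $J'=(v_1,v_2]$,*
$$\Pr\{U\in J,V\in J'\}\le\big(|J|+\lambda(u_1)+\lambda(u_2)\big)\big(|J'|+\lambda'(v_1)+\lambda'(v_2)\big).\tag{3.2}$$
*Moreover, the following bound and its symmetric counterpart hold:*
$$|\Delta(u,v)|\le\lambda(u)+\min(u,1-u)\lambda'(v)+\lambda(u)\lambda'(v).\tag{3.3}$$

**Proof** Let $r=g-P$ and $r'=g'-Q$, with $|r|\le m$ and $|r'|\le m'$. Since $\operatorname{Cov}(P,Q)=0$,
$$\operatorname{Cov}(g,g')=\operatorname{Cov}(r,g')+\operatorname{Cov}(g,r')-\operatorname{Cov}(r,r').$$
Also $\mathbb E|rr'|\le\mathbb E\{mm'\}=\mathbb Em\,\mathbb Em'$. This gives (3.1).

For every $\eta>0$, the function $\mathbb 1_J$ has a majorant in $\mathbb P_h$ with mean at most $|J|+\lambda(u_1)+\lambda(u_2)+\eta$. Multiplying it by the corresponding majorant of $\mathbb 1_{J'}$ gives (3.2).

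For (3.3), note that $\lambda$ and $\lambda'$ vanish at $0$ and $1$. Apply (3.2) with $J$ the shorter of $(0,u]$ and $(u,1]$, first with $J'=(0,v]$ and then with $J'=(v,1]$. ■

**Theorem 3.1** *As $h\to\infty$:*

*(i) for $f\in\mathcal F$, we have $e_h(g_{f,\theta_0})=o(1/N)$, uniformly for $\theta_0$ in compact subsets of $I$;*

*(ii) there is a constant $c$ such that $\lambda(u)\le c\,(\ell(u)+o(1))/N$, uniformly on $(0,1)$.*

**Proof** For (ii), fix $f\in\mathcal F$ with $\int f=1$. Let $\sigma(s)=s^{-2}\sin^2(s/4)$. The function $\sigma(s)+\sigma(s-2\pi)$ is comparable to $(1+s^2)^{-1}$. Hence some multiple $M$ of it satisfies
$$M(s)\ge\int_{|z|\ge|s|}|f(z)|\,dz,\qquad\operatorname{supp}\hat M\subset[-\tfrac12,\tfrac12].$$
In case (B), extend $w$ to an even $2\pi$-periodic function. In both cases $w$ is bounded and uniformly continuous, so that, uniformly in $\theta_0$,
$$\int_{\mathbb R}M(N(\theta-\theta_0))\,w(\theta)\,d\theta=\frac1N\Big(w(\theta_0)\int M+o(1)\Big).\tag{3.4}$$

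*Case (B).* Let $\chi$ be the indicator of $[-\theta_0,\theta_0]+2\pi\mathbb Z$, and let $P(\theta)=\int f(z)\chi(\theta-z/N)\,dz$. This is an even trigonometric polynomial of degree less than $h$, so $P\in\mathbb P_h$. On $[0,\pi]$,
$$|P-g_{f,\theta_0}|\le\int_{|z|\ge N\min(\theta_0,\pi-\theta_0)}|f|=o(1/N).$$
This proves (i), with a constant $m$.

Considering the jump of $\chi$ nearest to $\theta$, we also have
$$|\chi-P|(\theta)\le m(\theta):=\sum_{j\in\mathbb Z}\sum_{\pm}M\big(N(\pm\theta-\theta_0+2\pi j)\big).$$
By Poisson summation, $m\in\mathbb P_h$. Its mean is (3.4), which proves (ii).

*Case (G).* Let $H_j$ be the orthonormal Hermite polynomials, let $n=\lfloor h/2\rfloor$, and set
$$q_\zeta(x)=e^{-\zeta^2/2}\sum_{j<n}\frac{(i\zeta)^j}{\sqrt{j!}}H_j(x).$$
The recurrence $xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ gives
$$\partial_\zeta q_\zeta-ixq_\zeta=i\,e^{-\zeta^2/2}\frac{(i\zeta)^{n-1}}{\sqrt{(n-1)!}}\big(i\zeta H_{n-1}-\sqrt n\,H_n\big).$$

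Fix $\gamma\in[1/2,1)$ with $\operatorname{supp}\hat f\subset[-\gamma,\gamma]$. For $|\zeta|\le\gamma N/2$ and large $h$, we have $y:=\zeta^2/(n-1)\le\gamma$. The squared modulus of the prefactor is then at most $(ye^{1-y})^{n-1}$, which is exponentially small. Since $q_0=1$, integration gives, for some $c>0$,
$$|q_\zeta(x)-e^{i\zeta x}|\le|\zeta|\,e^{-ch}\big(|H_{n-1}(x)|+|H_n(x)|\big).$$
We now square $q_{\xi/2}$. After decreasing $c$, we obtain, for $|\xi|\le\gamma N$,
$$|q_{\xi/2}(x)^2-e^{i\xi x}|\le|\xi|\,m_h(x),\qquad m_h=e^{-ch}(1+H_{n-1}^2+H_n^2)\in\mathbb P_h.$$

By Fourier inversion,
$$g_{f,\theta_0}(x)=g_{f,\theta_0}(0)-\frac1{2\pi}\int\hat f(\xi/N)\,e^{-i\xi\theta_0}\,\frac{e^{i\xi x}-1}{i\xi}\,d\xi,$$
$$M(N(x-\theta_0))=\frac1{2\pi N}\int\hat M(\xi/N)\,e^{-i\xi\theta_0}e^{i\xi x}\,d\xi .$$
Replace $e^{i\xi x}$ by $q_{\xi/2}(x)^2$ and take real parts. This gives $P,\tilde P\in\mathbb P_h$ which approximate these two functions within $c_1Nm_h$, where $c_1$ does not depend on $h$ or $\theta_0$. Assertion (i) follows. Moreover,
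$$|\mathbb 1_{x\le\theta_0}-P|\le M(N(x-\theta_0))+c_1Nm_h\le\tilde P+2c_1Nm_h .$$
The mean of the last polynomial differs from (3.4) by $O(Ne^{-ch})$. This proves (ii). ■

## 4 Functions with a spectral gap

**Notations 4.1** *For $0<v<1$ and $L>0$, let $\mathcal A(v,L)$ be the set of bounded Lipschitz functions $A:\mathbb R\to\mathbb R$ such that $-v\le\dot A\le1-v$ a.e. and the distribution $\hat A$ vanishes on $(-2\pi/L,2\pi/L)$. We set*
$$a_0=\frac{Lv(1-v)}2,\qquad\beta=\frac1v+\frac1{1-v}.$$

The model is the $L$-periodic triangular wave $A_0$ with mean zero and slopes $1-v$ and $-v$. Its values are uniformly distributed on $[-a_0,a_0]$, and each of its arches has area $\beta a_0^2/2$. The next statement is a case of Hörmander's inequality [6]. We include a proof for completeness.

**Theorem 4.1** *If $A\in\mathcal A(v,L)$, then $|\int_JA|\le\beta a_0^2/2$ for every bounded interval $J$.*

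**Proof** Suppose first that $A$ has period $nL$, with $n$ an integer. Let $F,F_0$ be the primitives of $A,A_0$ with mean zero, and suppose $\max F>\max F_0$. Choose $\tau\in(0,1)$ with $\tau\max F=\max F_0$, and translate $F_0$ so that both maxima occur at one point.

The function $G=F_0-\tau F$ has a double zero at this point. It is orthogonal to the trigonometric polynomials of period $nL$ and degree less than $n$, so it has at least $2n$ distinct zeros per period. By Rolle's theorem, $\dot G$ has at least $2n+1$. But $\dot G=A_0-\tau A$ is strictly monotone on each of the $2n$ linear pieces of $A_0$, a contradiction. Thus $\max F\le\max F_0$. Similarly $\min F\ge\min F_0$, and the bound follows.

In general, rescale so that $L=1$. Choose a Schwartz function $\varphi\ge0$ with
$$\varphi(0)=1,\qquad\sum_j\varphi(s+j)\le1,\qquad\operatorname{supp}\hat\varphi\subset[-4\pi,4\pi].$$
For example, multiply $(\sin\pi s/\pi s)^2$ by a $[0,1]$-valued Schwartz function which equals $1$ at $0$ and has spectrum in $[-2\pi,2\pi]$. The $n$-periodic functions
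$$g_n(s)=\sum_j\dot A(s+jn)\,\varphi(s/n+j)$$
take values in $[-v,1-v]$ and converge a.e. to $\dot A$. Their Fourier coefficients of index $|j|<n-2$ vanish. Hence the periodic case applies to their primitives with mean zero, with $L=n/(n-2)$.

In particular these primitives are bounded at $0$. A subsequence therefore converges locally uniformly to some $A+c$, which satisfies the required bound. Then $A+c$ has a bounded primitive, so $\int(A(s)+c)\varphi(s/R)\,ds$ is bounded in $R$. For large $R$ this integral equals $cR\int\varphi$. Thus $c=0$. ■

**Theorem 4.2** *Every $A\in\mathcal A(v,L)$ satisfies $|A|\le a_0$.*

*Moreover, let $A_n\in\mathcal A(v,L)$ and $R_n\to\infty$. Suppose that $A_n(s)$, with $s$ uniform on $[0,R_n]$, converges in law to $\xi$. Then $\mathbb E\,\Phi(\xi)\le\mathbb E\,\Phi(a_0S)$ for every convex $\Phi$, where $S$ is uniform on $[-1,1]$.*

**Proof** If $|A(s)|=H$, the slope conditions force $|\int_JA|\ge\beta H^2/2$ on an interval $J$ around $s$. Theorem 4.1 gives $H\le a_0$. It also gives $\mathbb E\xi=0$.

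On $[0,R]$, truncate $A$ between $-\min(vs,(1-v)(R-s))$ and $\min((1-v)s,v(R-s))$. The resulting function $\tilde A$ satisfies the same slope conditions and vanishes at both ends. It has the sign of $A$, satisfies $|\tilde A|\le|A|$, and equals $A$ outside a set of measure at most $L$.

Let $J$ be a component of $\{\tilde A\ne0\}$. For $y\ge0$, set
$$m(y)=|\{s\in J:|\tilde A(s)|>y\}|,\qquad G(y)=\int_y^\infty m=\int_J(|\tilde A|-y)_+ .$$
Going from level $y$ to level $z>y$ and back takes time at least $\beta(z-y)$. Therefore $m(z)\le(m(y)-\beta(z-y))_+$, and so $G\le m^2/(2\beta)$. In other words, $\dot G\le-\sqrt{2\beta G}$ a.e.

Write $G(0)=\beta H^2/2$. Theorem 4.1 gives $H\le a_0$, and we have $|J|=m(0)\ge\beta H$. Consequently
$$G(0)\le\frac{a_0}2|J|,\qquad G(y)\le G(0)\Big(1-\frac yH\Big)_+^2\le G(0)\Big(1-\frac y{a_0}\Big)_+^2 .$$

Sum the first inequality over all components and pass to the limit. This gives $\mathbb E|\xi|\le a_0/2$, hence $\mathbb E\xi_+=\mathbb E\xi_-\le a_0/4$. Summing the second over the components of each sign then gives
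$$\mathbb E(\pm\xi-y)_+\le\frac{(a_0-y)_+^2}{4a_0}=\mathbb E(a_0S-y)_+\qquad(y\ge0).$$
Since $\mathbb E\xi=0$, it follows that $\mathbb E(\xi-y)_+\le\mathbb E(a_0S-y)_+$ for all real $y$. With equal means, this is the convex order. ■

## 5 Upper bound

**Notations 5.1** *We set $\varepsilon=2\pi/N$, $\varepsilon'=2\pi/N'$ and $\delta=\varepsilon+\varepsilon'$. It suffices to prove theorem 1.1 along sequences $h_n,k_n\to\infty$ for which $\varepsilon/\delta\to\alpha$ and $\varepsilon'/\delta\to\alpha'$. We fix such a sequence and set*
$$a=\tfrac12\alpha\,\ell(u)\,v(1-v),\qquad b=\tfrac12\alpha'\ell'(v)\,u(1-u).$$

We must prove that $d_p/\delta\to\|aS+bT\|_p$. This limit is positive, because $\alpha+\alpha'=1$. We extend each $\Delta$ by zero outside the unit square.

**Theorem 5.1** *Let $C_n\in\mathcal C_{h_n,k_n}$ and $(u_n,v_n)\to(u,v)\in(0,1)^2$. The functions*
$$Z_n(s,t)=\delta^{-1}\Delta_n(u_n+\varepsilon s,\,v_n+\varepsilon't)$$
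*are uniformly bounded and 1-Lipschitz in each variable. Every locally uniform limit of a subsequence has the form*
$$Z(s,t)=\alpha A(s)+\alpha'B(t),\qquad A\in\mathcal A(v,\ell(u)),\quad B\in\mathcal A(u,\ell'(v)).$$

**Proof** By (3.3) and theorem 3.1, $\|\Delta_n\|_\infty=O(\delta)$. Every copula satisfies $-v\le\partial_u\Delta\le1-v$ and $-u\le\partial_v\Delta\le1-u$. This proves the first assertion.

By (3.2), the mixed increment of $Z_n$ over a fixed rectangle is $O(\varepsilon\varepsilon'/\delta)$, which tends to $0$. Hence $Z(s,t)=A_1(s)+B_1(t)$, where $A_1,B_1$ are bounded and
$$-\alpha v\le\dot A_1\le\alpha(1-v),\qquad-\alpha'u\le\dot B_1\le\alpha'(1-u).$$

Fix $s,t$ and $f,f'\in\mathcal F$. Put $\theta_n=W^{-1}(u_n+\varepsilon s)$ and $\theta'_n=W'^{-1}(v_n+\varepsilon't)$. The covariance of $g_{f,\theta_n}(\Theta)$ and $g'_{f',\theta'_n}(\Theta')$ equals
$$\iint f(z)f'(z')\,\Delta_n\big(W(\theta_n+z/N),\,W'(\theta'_n+z'/N')\big)\,dz\,dz'.$$
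It is $o(\delta)$ by (3.1) and theorem 3.1(i). For fixed $z$,
$$W(\theta_n+z/N)=u_n+\varepsilon\Big(s+\frac{\ell(u)z}{2\pi}+o(1)\Big).$$
Dividing by $\delta$, we obtain by dominated convergence
$$\iint f(z)f'(z')\Big[A_1\Big(s+\frac{\ell(u)z}{2\pi}\Big)+B_1\Big(t+\frac{\ell'(v)z'}{2\pi}\Big)\Big]dz\,dz'=0.\tag{5.1}$$

Take $t=0$ and one $f'$ with integral $1$. After moving a constant from $B_1$ to $A_1$, we may suppose that $\int f'(z')B_1(\ell'(v)z'/2\pi)\,dz'=0$. Then $\int f(z)A_1(s+\ell(u)z/2\pi)\,dz=0$ for all $s$ and all $f\in\mathcal F$. Hence $\hat A_1$ vanishes on $(-2\pi/\ell(u),2\pi/\ell(u))$. Returning to (5.1) with $\int f=1$ gives the corresponding property of $B_1$.

If $\alpha>0$, take $A=A_1/\alpha$. If $\alpha=0$, then $A_1$ is constant, hence zero, and we take $A=0$. The same applies to $B$. ■

**Theorem 5.2** *Under the assumptions of theorem 1.1, $\limsup d_p/\delta\le\|aS+bT\|_p$.*

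**Proof** Let $C_n\in\mathcal C_{h_n,k_n}$, and suppose first that $p<\infty$. For an integer $R\ge1$, set
$$G_{n,R}(u,v)=\frac1{R^2}\int_0^R\!\!\int_0^R\big|\delta^{-1}\Delta_n(u+\varepsilon s,v+\varepsilon't)\big|^p\,ds\,dt,\qquad G_R=\limsup_nG_{n,R}.$$
These functions are uniformly bounded, and $\iint_{[0,1]^2}G_{n,R}=\|\Delta_n/\delta\|_p^p+O(R\delta)$. By Fatou's lemma,
$$\limsup_n\|\Delta_n/\delta\|_p^p\le\iint G_R .$$

Fix $(u,v)\in(0,1)^2$. By Ascoli's theorem and theorem 5.1, $G_R(u,v)$ is the mean over $[0,R]^2$ of $|\alpha A_R(s)+\alpha'B_R(t)|^p$, for some $A_R\in\mathcal A(v,\ell(u))$ and $B_R\in\mathcal A(u,\ell'(v))$. Here $s$ and $t$ are independent. Pass to subsequences along which the laws of $A_R(s)$ and $B_R(t)$ converge, and apply theorem 4.2 to each in turn. This gives
$$\limsup_{R\to\infty}G_R(u,v)\le\mathbb E\,|a(u,v)S+b(u,v)T|^p.$$
A second use of Fatou's lemma gives the result.

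For $p=\infty$, let $(u_n,v_n)$ maximize $|\Delta_n|$. We may suppose that these points converge. If the limit is interior, theorems 5.1 and 4.2 bound $\limsup|\Delta_n(u_n,v_n)|/\delta$ by the value of $a+b$ there. If it is on the boundary, then (3.3), theorem 3.1(ii) and the assumption on $\ell,\ell'$ give $\Delta_n(u_n,v_n)=o(\delta)$. ■

## 6 Construction of extremal laws

Section 3 shows that the polynomials detect the frequencies below $N$. We now show that the frequencies above $N$ can be hidden from them. The approximation must be uniform, since we need nonnegative densities.

**Proposition 6.1** *Let $\chi$ be continuous with compact support in $I$. Let $\xi_h$ be integers with $\xi_h/N\to\omega>1$. Then there are bounded functions $\tilde g_h$, orthogonal to $\mathbb P_h$ in $L^2(\mu)$, such that*
$$\sup_{\theta\in I}|\tilde g_h(\theta)-\chi(\theta)\cos(\xi_h\theta)|\to0 .$$

**Proof** It suffices to obtain an upper limit at most $\eta$, for each $\eta>0$.

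*Case (B).* Approximate $\chi w/\sin^{2r}\theta$ within $c\eta$ by a polynomial $P(\cos\theta)$. Then $\sin^{2r}\theta\,P(\cos\theta)/w(\theta)$ is within $\eta$ of $\chi$. Its product with $\cos(\xi_h\theta)$ is orthogonal to $\mathbb P_h$ as soon as $\xi_h>h+2r+\deg P$.

*Case (G).* Fix $1<\tau<\omega$. The Hermite functions span a dense subspace of $C_0(\mathbb R)$. Hence there is a polynomial $P$ such that $\chi_1(x)=P(x)e^{-(\tau^2-1)x^2/2}$ is uniformly within $\eta$ of $\chi$.

Choose integers $j=j(h)$ such that $\nu=\sqrt{4j+1}$ satisfies $\tau\nu-\xi_h\to0$. Then $2j/h\to\omega^2/\tau^2>1$. Set
$$\psi(y)=e^{-y^2/2}\,\frac{H_{2j}(\sqrt2\,y)}{H_{2j}(0)},\qquad\tilde g_h(x)=\chi_1(x)\,\psi(\tau x).$$
The product $\tilde g_hw$ is a multiple of $P(x)H_{2j}(\sqrt2\,\tau x)e^{-\tau^2x^2}$. So $\tilde g_h$ is orthogonal to $\mathbb P_h$ as soon as $2j>h+\deg P$.

We have $\ddot\psi+\nu^2\psi=y^2\psi$, with $\psi(0)=1$ and $\dot\psi(0)=0$. Also $\int\psi^2=\sqrt\pi\,4^j/\binom{2j}j=O(\sqrt j)$. Variation of constants and the Cauchy–Schwarz inequality give the classical estimate
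$$|\psi(y)-\cos\nu y|=\frac1\nu\Big|\int_0^y\sin(\nu(y-t))\,t^2\psi(t)\,dt\Big|\le O(j^{-1/4})\,|y|^{5/2}.$$
Since $\chi_1$ has Gaussian decay and $\tau\nu-\xi_h\to0$, the difference $\tilde g_h(x)-\chi_1(x)\cos(\xi_hx)$ tends uniformly to $0$. ■

In the next construction, a rapidly varying phase of $U$ indicates the approximate position of $V$. At the same time, a rapidly varying phase of $V$ indicates the approximate position of $U$.

**Theorem 6.1** *For $1\le p\le\infty$, we have $\liminf d_p/\delta\ge\|aS+bT\|_p$. This remains true if the supremum is restricted to copulas with a bounded density.*

**Proof** It suffices to treat $p<\infty$, and then to let $p\to\infty$. Fix an integer $K\ge2$, and let $\omega=1+1/K$.

*The density.* For $1\le i\le K$, choose a continuous function $\chi_i$ with values in $[0,1]$, compact support in $(\frac{i-1}K,\frac iK)$, and integral $(1-1/K)/K$. Put $\chi=\sum\chi_i$.

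For $1\le j\le K$, let $\kappa_j$ be a Fejér mean of the function $K\,\mathbb 1\{\frac{j-1}K<\frac{|z|}\pi\le\frac jK\}$ on $[-\pi,\pi]$. We use one common order, large enough that all the $L^1$ errors are at most $1/K$. The $\kappa_j$ are nonnegative cosine polynomials with constant term $1$, and $\sum_j\kappa_j=K$.

Define the phases $\phi(u)=\lceil\omega N\rceil\,W^{-1}(u)$ and $\phi'(v)=\lceil\omega N'\rceil\,W'^{-1}(v)$. Set
$$g_{ij}(u)=\chi_i(u)\big[\kappa_j(\phi(u))-1\big],\qquad g'_{ij}(v)=\chi_j(v)\big[\kappa_i(\phi'(v))-1\big].$$
Then $\sum_jg_{ij}=0$ and $\sum_ig'_{ij}=0$. Moreover,
$$\sum_{i,j}\big[g_{ij}(u)\chi_j(v)+\chi_i(u)g'_{ij}(v)+g_{ij}(u)g'_{ij}(v)\big]\tag{6.1}$$
equals $\sum_{i,j}\chi_i(u)\chi_j(v)\big[\kappa_j(\phi(u))\kappa_i(\phi'(v))-1\big]$, which is at least $-1$.

Apply proposition 6.1 to each of the finitely many harmonics. We obtain $\tilde g_{ij}\perp\mathbb P_h$ and $\tilde g'_{ij}\perp\mathbb Q_k$, at uniform distance $o(1)$ from $g_{ij}$ and $g'_{ij}$. Subtracting averages over $j$, respectively over $i$, we may suppose that $\sum_j\tilde g_{ij}=0$ and $\sum_i\tilde g'_{ij}=0$.

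Let $r_n$ be the sum (6.1) formed with these new functions. It has three properties.

- It satisfies $r_n\ge-1-\eta_n$, for some $\eta_n\ge0$ tending to $0$.
- Its integral in either variable is zero, because all the $\chi_i$ have the same integral.
- It is orthogonal to $\mathbb P_h\otimes\mathbb Q_k$, because each of its terms is.

Therefore $1+r_n/(1+\eta_n)$ is the density of a copula $C_n\in\mathcal C_{h_n,k_n}$.

*The distribution function.* Put
$$\Gamma_v(z)=\sum_j(\kappa_j(z)-1)\int_0^v\chi_j,\qquad\Omega_v(z)=\int_0^z\Gamma_v .$$
The function $\Omega_v$ is odd and $2\pi$-periodic. By the Riemann–Lebesgue lemma and equicontinuity, $\int_0^vg'_{ij}\to0$ uniformly in $v$. Hence, uniformly,
$$\partial_u\Delta_n(u,v)=\chi(u)\,\Gamma_v(\phi(u))+o(1),$$
and symmetrically for $\partial_v\Delta_n$.

Fix $(u,v)\in(0,1)^2$, and apply theorem 5.1 with $(u_n,v_n)=(u,v)$. Consider a subsequence along which $Z_n\to\alpha A+\alpha'B$ and $(\phi(u),\phi'(v))\to(z,z')$ modulo $2\pi$. Since $\phi(u+\varepsilon s)-\phi(u)\to2\pi\omega s/\ell(u)$, integration gives
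$$\alpha A(s)=\frac{\alpha\,\chi(u)\ell(u)}{2\pi\omega}\,\Omega_v\Big(z+\frac{2\pi\omega s}{\ell(u)}\Big)+\text{constant}.$$
The constant is zero, because $\Omega_v$ has mean zero and $\hat A$ vanishes near $0$. The same argument applies to $B$. Every subsequence contains a further subsequence of this kind. Evaluating at $s=t=0$, we conclude that
$$\delta^{-1}\Delta_n(u,v)-\Psi_K\big(u,v,\phi(u),\phi'(v)\big)\to0,$$
where
$$\Psi_K(u,v,z,z')=\frac{\alpha\,\chi(u)\ell(u)\,\Omega_v(z)+\alpha'\chi(v)\ell'(v)\,\Omega_u(z')}{2\pi\omega}.$$

*The norm.* Let $(u,v)$ be uniform on the square. By the Riemann–Lebesgue lemma, $(u,v,\phi(u),\phi'(v))$ converges in law to the uniform law on $[0,1]^2\times(\mathbb R/2\pi\mathbb Z)^2$. The function $\Psi_K$ is continuous, and $\Delta_n/\delta$ is uniformly bounded. Therefore $\|\Delta_n\|_p/\delta\to\|\Psi_K\|_p$.

Finally, let $K\to\infty$. Then $\omega\to1$, $\chi\to1$ in $L^1$, and $\Gamma_v\to\mathbb 1_{|z|\le\pi v}-v$ in $L^1(-\pi,\pi)$, uniformly in $v$. So $\Omega_v$ tends uniformly to a triangular wave whose values are uniformly distributed on $[-\pi v(1-v),\pi v(1-v)]$. Hence $\|\Psi_K\|_p\to\|aS+bT\|_p$. ■

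**Proof of theorem 1.1** Theorems 5.2 and 6.1 give (1.2). For (1.3), use $\mathbb E\{ST\}=0$, $\mathbb ES^2=1/3$, $\int_0^1v^2(1-v)^2dv=1/30$ and $\int_0^1\ell^2=\int w^3$. ■

## 7 Hilbertian independence test

Fix $h$, $k$ and the marginals. Let $\rho^n_{i,j}$ be the mean of $P_i(X)Q_j(Y)$ over an i.i.d. sample of size $n$. The Hilbertian test with known marginals ([2], section 7) rejects independence when $n\sum_{i=1}^h\sum_{j=1}^k(\rho^n_{i,j})^2$ exceeds a fixed positive critical value. The number $\mathcal D_{h,k}$ is its exact threshold of consistency.

**Proposition 7.1** *The test is consistent against every law with these marginals and $\mathcal D>\mathcal D_{h,k}$. This is false for every smaller threshold.*

**Proof** If $\mathcal D>\mathcal D_{h,k}$, one of the tested coefficients is nonzero, and the statistic tends a.s. to infinity. If $C\in\mathcal C_{h,k}$, the central limit theorem shows that the statistic converges in law to the squared norm of a centered Gaussian vector. This limit is below the critical value with positive probability. ■

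## 8 Examples

### 8.1 Legendre and Spearman correlation coefficients

For uniform marginals, $w(\theta)=\frac12\sin\theta$ and $\ell(u)=\sqrt{u(1-u)}$. Thus
$$\mathcal D_{h,k}^2\sim\frac{\pi^2}6\Big(\frac1{h^2}+\frac1{k^2}\Big).$$
The higher order Spearman coefficients are the Legendre coefficients of $(U,V)$. For them, this result therefore holds with arbitrary continuous marginals.

For the three indices of Schweizer and Wolff [12], we obtain
$$12\,d_1(k,k)\sim\frac{8\pi}{15\,k},\qquad\mathcal D_{k,k}\sim\frac{\pi}{\sqrt3\,k},\qquad4\,d_\infty(k,k)\sim\frac\pi k .$$
For the third, the maximum in (1.2) occurs at $u=v=1/2$. For the first, put $x=\ell(u)$ and $y=\ell(v)$. If $x\ge y$, then $\mathbb E|yS+xT|=x/2+y^2/(6x)$. Hence
$$\frac k\pi\,d_1(k,k)\to2\iint_{x\ge y}\Big(\frac{x^2y}2+\frac{y^3}6\Big)du\,dv=\frac1{12}\int_0^1(z^2+z^4)\,dz=\frac2{45}.$$

### 8.2 Hermite correlation coefficients

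For Gaussian marginals, $\int w^3=1/(2\pi\sqrt3)$ and $\max\ell=1/\sqrt{2\pi}$. Thus
$$\mathcal D_{h,k}^2\sim\frac\pi{4\sqrt3}\Big(\frac1h+\frac1k\Big),\qquad4\,d_\infty(k,k)\sim\sqrt{\frac\pi k}.$$
To give the same guarantee on $\mathcal D$ as the Spearman coefficients up to order $k$, the Hermite coefficients must vanish up to an order equivalent to $\sqrt3\,k^2/(2\pi)$.

### 8.3 Cosine correlation coefficients

Up to sign, the functions $\sqrt2\cos(i\pi U)$ are the orthonormal polynomials of $-\cos(\pi U)$. This variable is of type (B), with $w=1/\pi$. Thus
$$\mathcal D_{h,k}^2\sim\frac1{h^2}+\frac1{k^2}.$$
Together with theorem 2.2, this places the best asymptotic value of $k\,\mathcal D_{k,k}$ over all systems between $\sqrt{5/8}$ and $\sqrt2$. We do not determine that value.

### 8.4 Haar correlation coefficients

Take uniform marginals, and let $n=k+1$. Suppose that $P_0,\dots,P_k$ and $Q_0,\dots,Q_k$ both span the step functions on $n$ equal intervals. The Haar system has this property when $n$ is a power of $2$.

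**Theorem 8.1** *In this case, $\mathcal D_{k,k}\sim\sqrt{13}/(2k)$.*

**Proof** The condition $C\in\mathcal C_{k,k}$ means that each cell of the grid has mass $n^{-2}$. Then $\Delta$ vanishes at the grid points. In the cell with lower left corner $(u,v)$, we have, for $s,t\in[0,1]$,
$$n\Delta(u+s/n,\,v+t/n)=A(s)+B(t)+O(1/n),$$
where $A(s)=n\Delta(u+s/n,v)$ and $B(t)=n\Delta(u,v+t/n)$.

Here $A(0)=A(1)=0$ and $-v\le\dot A\le1-v$. If $v=0$, then $A=0$. Otherwise, the crossing argument of theorem 4.2 gives $|\{|A|>y\}|\le(1-\beta y)_+$. Hence
$$\int_0^1|A|\le\frac{v(1-v)}2,\qquad\int_0^1A^2\le\frac{v^2(1-v)^2}3,$$
and likewise for $B$. Summing $\iint(A+B)^2$ over the cells gives
$$\limsup n^2\mathcal D_{k,k}^2\le90\Big(\frac2{90}+\frac2{144}\Big)=\frac{13}4 .$$

Conversely, let $V$ be obtained from $U$ by exchanging its first two digits in base $n$. This is the example of Kimeldorf and Sampson [7]. Each cell has mass $n^{-2}$, and $A(s)=\min(s,v)-sv$, $B(t)=\min(t,u)-tu$. These functions are nonnegative and give equality in the bounds above. ■
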